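# Spreads Make Money-Making Against Finite-State Adversaries Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A *statistical adversary* may generate any sequence of exchange rates that obeys constraints known to the trader. Chou, Cooperstock, El-Yaniv, Klugerman and Leighton showed that, when trading is free, some natural constraints allow *money-making* strategies and others do not. We ask which constraints allow such strategies when there is a proportional bid–ask spread and all trades go through the dollar. For constraints given by a finite automaton over finitely many quotes, we find exactly how many currencies an algorithm can handle. Whether a profit can be guaranteed over some horizon is decidable in polynomial time for two currencies, and in polynomial space for three. For four currencies it is *undecidable*, for every fixed nonzero rational spread. Without a spread it takes polynomial time for any number of currencies. The same reduction shows that one cannot decide whether a finite Markov chain of quotes on four currencies is free of arbitrage, in the classical sense, at every horizon. We also solve the two-currency fixed fluctuation game of Chou et al. exactly, for every spread.

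## 1 Introduction

A trader who knows nothing about future exchange rates cannot guarantee a profit. A trader who knows a little sometimes can. Raghavan's *statistical adversary* [14] models such partial knowledge: the input is the worst one among those that satisfy given constraints. Chou et al. [8] applied this model to two-way trading. Unlike the competitive strategies of [9], their strategies are certain to make money.

Two questions remain. First, [8] examines adversaries one at a time, and invites traders to assemble their own from features such as bounds on the rates, on daily fluctuations and on run lengths. Which of the resulting adversaries allow a guaranteed profit? Second, the analysis assumes that trading is free, while the strategies trade on every fluctuation. What survives a spread? In this paper we show that the spread changes the first question from an easy one into one that no algorithm can answer.

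### 1.1 Techniques for analyzing trading with spreads

For a fixed horizon the theory is well developed. Jouini and Kallal [10] and Kabanov and Stricker [11] relate the absence of arbitrage to the existence of a martingale that stays between the bid and the ask. Rokhlin [15] and Burzoni and Šikić [3] find such martingales by a backward recursion on convex sets, and Roux and Zastawniak [16] give pricing algorithms for several currencies. Our Lemma 1 is a version of this known duality. Replication in a binomial market with a spread goes back to Boyle and Vorst [2] and Bensaid et al. [1], and we use their method in §5.

For a single horizon, all of this amounts to linear programming. It does not tell a trader whether waiting longer will ever help. Hardness of arbitrage is known when trades must be integral [4]. Our trades are divisible, and we know of no earlier undecidability result for arbitrage in a finite Markov model.

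Recursions on convex sets also occur in verification, for instance in games with several objectives [6]. The idea of protecting a computation from convex combinations by placing it on a strictly convex curve appears in Monniaux [13] and in Chodil and Kučera [7]. We borrow this idea. The difficulty here is that a market supplies very little: three coordinates, axis-parallel boxes of one fixed relative width, and inequalities in one direction. All of the arithmetic has to be built from these.

### 1.2 Summary of Results

Throughout, the spread is proportional and every trade is against the dollar. A finite-state adversary has finitely many quotes, and a finite automaton determines which sequences of them are allowed.

- For four currencies and any fixed nonzero rational spread, it is undecidable whether a finite-state adversary allows a money-making strategy for some horizon (Theorem 2). This holds even if the adversary is merely a list of the quotes that may follow each quote, and daily fluctuations are arbitrarily small.
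- The reduction has a gap. Either a trader who never borrows can guarantee a profit, or there is no arbitrage at any horizon even with short sales. Hence absence of arbitrage at all horizons is undecidable for finite Markov chains with a spread.
- Both the fourth currency and the spread are needed. Money-making against finite-state adversaries is decidable in polynomial space for three currencies. It is decidable in polynomial time for two currencies, or for any number without a spread (Theorem 1).
- For automata that constrain the daily *changes* of the rates among four currencies, one cannot distinguish exponential guaranteed growth from no guaranteed profit at all (Theorem 3).
- For the two-currency $(\alpha,m,n)$ adversary of [8], we give the optimal strategy and its exact return for every ask-to-bid ratio $\sigma$ (Theorem 4). If $\sigma<\alpha$ and the market is stable, the optimal return grows asymptotically by a factor of $(\alpha+\sqrt\sigma)/(\sqrt\alpha\,(1+\sqrt\sigma))$ per day.

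We define the game in §2. In §3 we characterize money-making and settle the decidable cases. We treat four currencies in §4 and the fixed fluctuation adversary in §5. The proofs are in the appendix.

## 2 Definitions and notation

There are $k+1$ currencies: the dollar and $k$ foreign currencies. On each of the days $0,1,\dots,n$ the adversary announces a *quote* $b$, a vector of $k$ positive bids. The player may then sell currency $i$ at $b_i$ dollars per unit, or buy it at $\sigma b_i$. The constant $\sigma\ge1$ is the *spread factor*. Inequalities, products and quotients of vectors are taken coordinatewise.

The player knows $n$ and the adversary's constraints. He starts with one dollar, never has a negative balance, and must finish in dollars. We write $R_n$ for the largest return that an on-line strategy can guarantee.

A strategy is *money-making* if its return exceeds 1 on every allowed sequence. (In [8] this is required only of sequences on which the off-line player profits. See the remark in §4.2.) An *arbitrage* is an on-line strategy, possibly with negative balances, that closes all foreign positions by day $n$, never loses, and sometimes gains.

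A *finite-state adversary* is a finite directed graph with vertex set $V$, a start vertex $v_0$, and a rational quote $b(v)$ at each vertex. Every vertex has a successor, and the successors of a vertex have distinct quotes, so the player always knows the current vertex. The allowed sequences are those read along walks from $v_0$. On a finite grid of prices, such graphs express bounds on rates, on fluctuations and on run lengths, as well as any constraint on windows of fixed length.

If all quotes are distinct, we speak of a *pair adversary*. Its only constraint is that certain pairs of successive quotes never occur. Its sequences are the possible paths of a finite Markov chain of quotes, and our notion of arbitrage is the usual one for that chain.

A *ratio adversary* is defined in the same way, except that it has an initial quote and a positive rational vector on each edge. Crossing an edge multiplies the quote by that vector. Edges that leave the same vertex have distinct vectors.

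## 3 Money-making strategies against finite-state adversaries

A *box system* is a directed graph, possibly infinite, in which each vertex $v$ has a finite nonempty set of successors and a box $B(v)=[b^-(v),b^+(v)]\subset\mathbb R^k$. Boxes may be degenerate. An adversary gives a box system with $B(v)=[b(v),\sigma b(v)]$. For a ratio adversary, we take pairs (state, current quote) as the vertices.

If the player's holdings are valued at any prices $y\in B(v)$, then no trade at $v$ increases their value. The adversary therefore prevents a sure profit if he can randomize so that such a valuation never rises on average. Put $K_0(v)=J_0(v)=B(v)$ and

$$K_{n+1}(v)=B(v)\cap\Big(\operatorname{conv}\bigcup_{v\to w}K_n(w)+\mathbb R^k_+\Big),\tag{1}$$

$$J_{n+1}(v)=B(v)\cap\Big\{\sum_{v\to w}\pi_wy_w:\ y_w\in J_n(w),\ \text{all }\pi_w>0,\ \sum_w\pi_w=1\Big\}.\tag{2}$$

By induction, both sequences decrease, $J_n(v)\subseteq K_n(v)$, and $K_n(v)$ is compact and convex.

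**Lemma 1** *Consider the game of horizon $n$ started at a vertex $v$ of an adversary. A money-making strategy exists if and only if $K_n(v)=\emptyset$. If $J_n(v)\ne\emptyset$, there is no arbitrage.*

Let $K(v)=\bigcap_nK_n(v)$. Call a family of sets $L(v)\subseteq B(v)$ *self-supporting* if every point of $L(v)$ dominates a convex combination of points from the sets $L(w)$ with $v\to w$.

**Lemma 2** *The family $K$ is a fixed point of (1) and contains every self-supporting family. Moreover, $K(v)=\emptyset$ if and only if $K_n(v)=\emptyset$ for some $n$.*

Thus money can be made over some horizon exactly when $K(v_0)$ is empty. In the plane, the sets $K(v)$ of a finite system turn out to be polygons with few vertices, although (1) may need infinitely many rounds to reach them.

**Theorem 1** *Given a finite-state adversary and a rational $\sigma\ge1$, one can decide whether a money-making strategy exists for some horizon*

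1. *in polynomial time if $\sigma=1$, for any number of currencies;*
2. *in polynomial time for two currencies;*
3. *in polynomial space for three currencies.*

## 4 Games with four currencies

A two-counter machine has instructions of three kinds: increment a counter, test a counter for zero and decrement it if it is positive, and halt. It is undecidable whether such a machine halts when started with both counters at zero [12].

**Theorem 2** *Fix rationals $\sigma>1$ and $\alpha>1$. From a two-counter machine one can compute a pair adversary on four currencies, with all bids in $[1/\sigma,\sigma]$ and all daily changes within a factor $\alpha$, such that:*

1. *if the machine halts, there is a money-making strategy for every sufficiently large horizon;*
2. *if the machine does not halt, there is no arbitrage for any horizon.*

Each single horizon can be checked by linear programming. It follows that the first profitable horizon, when there is one, is not bounded by any computable function of the size of the adversary. The theorem extends to more currencies by adding constant quotes.

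We first build a box system with boxes of arbitrary shape, and then convert it into an adversary.

### 4.1 Affine maps from boxes

Write points of $\mathbb R^3$ as $(p,h)$, where $p\in\mathbb R^2$ and $h$ is the *height*. A vertex is *flat* if its box is $R\times\{h\}$ for a rectangle $R$. A *sink* is a vertex whose box is a single point and whose only successor is itself. We identify a sink with its point.

Let $v$ and $w$ be flat, at heights $h$ and $h'$, and let $R$ be the rectangle of $v$. Let $F(p)=(\lambda_1p_1+c_1,\lambda_2p_2+c_2)$ with $\lambda_1,\lambda_2>0$. A *link* from $v$ to $w$ with map $F$ consists of finitely many new vertices, together with all the edges that leave them or $v$. It must have two properties, whatever the rest of the system is:

- **(L1)** If $(p,h)\in K(v)$, then $(p',h')\in K(w)$ for some $p'\le F(p)$.
- **(L2)** If $p\in R$ and $(F(p),h')\in J_n(w)$, then $(p,h)\in J_n(v)$.

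**Lemma 3** *For any such $v$, $w$ and $F$ with rational data, one can compute a link with rational boxes.*

The idea is that a prescribed change of height limits the probability with which the adversary can move to a sink. The sinks are placed so that he does best by meeting this limit exactly.

### 4.2 Simulating a machine

Call the counters $c_2$ and $c_3$, and encode them by $x=2^{-c_2}3^{-c_3}$. Let

$$\gamma(x)=(-x,x^2),\qquad T_\lambda(p)=(\lambda p_1,\lambda^2p_2),\qquad e=(0,1),$$

so that $T_\lambda\gamma(x)=\gamma(\lambda x)$. The main vertices of the system, called *nodes*, are flat at height 0. The successors of a node are its *options*.

**Checkers.** For $S=\{2\},\{3\},\{2,3\}$, let $E_S$ consist of 1 and the reciprocals of all products of elements of $S$, with repetition allowed. There is a node $C_S$ with rectangle $[-1,0]\times[0,1]$. One of its options is the sink $(\gamma(1),0)$. It has one further option for each $\lambda\in S$. This option is flat at height 0, has rectangle $T_\lambda^{-1}([-1,0]\times[0,1])$, and is linked back to $C_S$ with map $T_\lambda$.

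**Instructions.** Each instruction is a node with rectangle $[-9,0]\times[-9,9]$. The only option of a halting instruction is the sink $(e,0)$. The options of the other instructions are *splits*.

The split $(\kappa,C_S;\lambda,X')$ is a vertex with the same box as an instruction and with two flat successors:

- one at height $-1$, linked to $C_S$ with map $p\mapsto T_\kappa(p-e)$;
- one at height $9$, linked to the instruction $X'$ with map $p\mapsto T_\lambda(p+9e)$.

The rectangle of each successor is the preimage, under its map, of the rectangle of its target. For $\{r,\bar r\}=\{2,3\}$, the options are as follows.

| Instruction | Options |
|---|---|
| increment $c_r$ and go to $X'$ | $(1,C_{\{2,3\}};\,1/r,X')$ |
| if $c_r=0$ go to $X'$, else decrement $c_r$ and go to $X''$ | $(1,C_{\{\bar r\}};\,1,X')$ and $(r,C_{\{2,3\}};\,r,X'')$ |

If $x$ encodes the counters, then exactly one option of such an instruction satisfies $\kappa x\in E_S$. That option names the next instruction, and $\lambda x$ encodes the new counters.

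**Start.** The vertex $v_0$ has box $[-9,-1]\times[-9,1]\times\{0\}$, whose upper corner is $(\gamma(1),0)$. Its only successor is the first instruction $X_0$.

**Lemma 4** *If the machine halts, then $K(v_0)=\emptyset$. Otherwise $J_n(v_0)\neq\emptyset$ for all $n$.*

**Lemma 5** *Fix rationals $\sigma,\alpha>1$. From a finite rational box system in $\mathbb R^3$ with start $v_0$, one can compute a pair adversary with start $v_0'$ that obeys the bounds in Theorem 2 and has the following properties. If $K(v_0)=\emptyset$, then $K(v_0')=\emptyset$. If $J_n(v_0)\ne\emptyset$ for all $n$, then $J_n(v_0')\ne\emptyset$ for all $n$.*

Theorem 2 follows from Lemmas 1, 2, 4 and 5.

*Remark.* The result also holds for the definition of money-making in [8]. Take two copies of the system, translated by $\pm(20,-20,0)$. Add a new start vertex with box $B(v_0)$ and an edge to the start of each copy. Lemma 4 still holds, by giving each copy probability $1/2$. After the construction of Lemma 5, every sufficiently long sequence offers an off-line profit in currency 1 or in currency 2. For large $n$ the two definitions then coincide.

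### 4.3 Exponential growth

The profit in Theorem 2 need only be available once. By restarting the machine at every sink, we can make it recur.

**Theorem 3** *Fix a rational $\sigma>1$. From a two-counter machine one can compute a ratio adversary on four currencies such that $R_n=e^{\Omega(n)}$ if the machine halts, and $R_n=1$ for all $n$ if it does not.*

## 5 Games against the fixed fluctuation adversary

The adversaries of §4 are engineered. They exclude a general criterion, but particular adversaries may still be solved. We now solve the $(\alpha,m,n)$ adversary of [8] in the presence of a spread. There is one foreign currency, the yen. Its bid is multiplied by $\alpha>1$ on $m$ days and by $1/\alpha$ on $n-m$ days, in any order. Let $R(m,n)$ be the optimal on-line return, and let

$$H(m,n)=\max\{1,\alpha^{2m-n}/\sigma\}$$

be the return of the best buy-and-hold strategy.

For $\sigma<\alpha$, the numbers

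$$p=\frac{\alpha-\sigma}{\alpha^2-\sigma},\qquad q=\alpha p,\qquad r=\frac{\alpha(\sigma-1)}{\alpha^2-\sigma}$$

are nonnegative and sum to 1. Set $(D,Y)(0,j)=(1,0)$ for $j\ge0$, and $(D,Y)(i,0)=(0,1)$ for $i\ge1$. For $i,j\ge1$ let

$$\begin{aligned}D(i,j)&=pD(i-1,j)+qD(i,j-1)+rD(i-1,j-1),\\ Y(i,j)&=qY(i-1,j)+pY(i,j-1)+rY(i-1,j-1).\end{aligned}\tag{3}$$

Choose the unit of yen so that the final bid is 1.

**Theorem 4** *If $\sigma\ge\alpha$, then $R(m,n)=H(m,n)$. If $1\le\sigma<\alpha$, then*

$$R(m,n)^{-1}=D(m,n-m)+\sigma\alpha^{n-2m}\,Y(m,n-m).$$

*In the latter case it is optimal to hold $R(m,n)D(i,j)$ dollars and $R(m,n)Y(i,j)$ yen when $i$ rises and $j$ falls remain.*

For $\sigma=1$ we have $r=0$, and $D$ and $Y$ become the two binomial sums in Lemma 5 of [8].

**Lemma 6** *Fix $1\le\sigma<\alpha$, let $\beta=\sigma/(\alpha+\sigma)$, and let $n\to\infty$ with $m/n\to c$.*

- *If $c<\beta$ or $c>1-\beta$, then $R(m,n)/H(m,n)\to1$.*
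- *If $\beta<c<1-\beta$, then $R(m,n)/H(m,n)=e^{\Omega(n)}$.*
- *If $m=n/2$, then $g^n/(1+\sigma)\le R(m,n)=O(ng^n)$, where $g=\dfrac{\alpha+\sqrt\sigma}{\sqrt\alpha\,(1+\sqrt\sigma)}>1$.*

So the exponential profit that [8] found in a stable and active market survives exactly when the spread is smaller than one fluctuation. For small $\ln\alpha$ we have $\ln g\approx\frac18\ln\alpha\,\ln(\alpha/\sigma)$. A spread of half a fluctuation therefore costs about half of the growth rate.

## Appendix

### Proof of Lemma 1

Suppose $K_n(v)\neq\emptyset$. Unwinding (1) gives a random walk from $v$ and valuations $y_t$, each in the box of day $t$, with $\mathbb E[y_{t+1}\mid\text{past}]\le y_t$. Value the player's holdings at $y_t$. Trading does not increase this value. Since the holdings are nonnegative, the passage to the next day does not increase it in expectation. The expected return is thus at most 1, and no strategy is money-making.

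If $J_n(v)\ne\emptyset$, then $y_t$ can be taken to be a martingale, with every walk having positive probability. The bound on the expected return now holds for holdings of either sign. This excludes an arbitrage.

Conversely, suppose that no strategy is money-making. Consider the tree of walks of length at most $n$ from $v$, ordered by the prefix relation $\preceq$. Introduce purchases $x_u\in\mathbb R^k_+$ and sales $z_u\in\mathbb R^k_+$ at each tree vertex $u$, subject to

$$\sum_{u'\preceq u}(x_{u'}-z_{u'})\ge0\quad\text{for all }u,\qquad \sum_{u\preceq\ell}\big(b^-(u)\cdot z_u-b^+(u)\cdot x_u\big)\ge1\quad\text{for all leaves }\ell.$$

A solution, scaled down until the dollar balance stays nonnegative, would give a money-making strategy. So the system is infeasible.

By Farkas' lemma there are multipliers $\mu_u\in\mathbb R^k_+$ and $\pi_\ell\ge0$, with $\sum\pi_\ell=1$, such that $Z_u=\sum_{u'\succeq u}\mu_{u'}$ and $P_u=\sum_{\ell\succeq u}\pi_\ell$ satisfy

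$$P_ub^-(u)\le Z_u\le P_ub^+(u).$$

For $P_u>0$ put $y_u=Z_u/P_u\in B(u)$. If $u$ is not a leaf, then $y_u\ge\sum_w(P_w/P_u)y_w$, where $w$ ranges over the children with $P_w>0$, and the weights sum to 1. By induction from the leaves, the point at the root lies in $K_n(v)$. ∎

### Proof of Lemma 2

The last assertion holds because the sets $K_n(v)$ are compact and decreasing. A self-supporting family lies in every $K_n$, by induction.

If $y\in B(v)$ dominates a convex combination of points of the sets $K(w)$, then $y\in K_{n+1}(v)$ for all $n$. Conversely, let $y\in K(v)$. For each $n$ we have $y\ge\sum_w\pi_w^ny_w^n$ with $y^n_w\in K_n(w)$. For large $n$, only successors with $K(w)\ne\emptyset$ occur. Along a subsequence the weights and points converge, and the limit of $y_w^n$ lies in $K(w)$. ∎

### Proof of Theorem 1

If $\sigma=1$, each $K_n(v)$ is a point or is empty. So (1) stabilizes within $|V|$ rounds, and each round consists of $|V|$ linear programs.

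If $k=1$, each $K_n(v)$ is empty or equals $[b(w),\sigma b(v)]$ for some $w\in V$. Each set shrinks at most $|V|$ times, so (1) stabilizes within $|V|^2$ rounds.

Now let $k=2$ and $\sigma>1$. For each $v$, each side of $B(v)$ meets $K(v)$ in a segment, which may be a point or empty. Let $\Sigma$ be the set of all endpoints of these segments, over all $v$. Then $|\Sigma|\le8|V|$.

**Claim:** Every extreme point of every $K(v)$ belongs to $\Sigma$.

**Proof:** Let $y\notin\Sigma$ be extreme in $K(v)$. Then $y$ is interior to $B(v)$. By Lemma 2, near $y$ the set $K(v)$ agrees with the convex set $\operatorname{conv}\bigcup_{v\to w} K(w)+\mathbb R^2_+$, so $y$ is extreme in that set too. Hence $y$ lies in $K(w)$ for some successor $w$, and is extreme there.

Repeating the argument gives an infinite walk from $v$ with $y$ interior to every box on it. The intersection $N$ of these finitely many boxes is a neighborhood of $y$. Assign $N$ to the vertices of the walk and $\emptyset$ to all others. This family is self-supporting, so $N\subseteq K(v)$. This contradicts the extremality of $y$. ∎

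Thus each nonempty $K(v)$ is the convex hull of at most $8|V|$ points. By Lemma 2, $K(v_0)\ne\emptyset$ if and only if there is a self-supporting family $L$ with $L(v_0)\neq\emptyset$ and $|L(v)|\le8|V|$ for all $v$. Enumerate the possible sets $\{v:L(v)\ne\emptyset\}$. For each of them, the condition is a system of polynomially many equations and inequalities of degree at most two in the points and weights. Solvability of such a system over the reals is decidable in polynomial space [5]. ∎

### Proof of Lemma 3

Links compose, because their maps are increasing. (We give each intermediate flat vertex the image of $R$ as its rectangle.) We build two elementary links and then combine them.

**Ascending link ($h<h'$).** Choose $\xi,\eta$ and $A,A'>0$ such that $\xi<p_1<\xi+A/2$ and $p_2<\eta$ for all $p\in R$. Take the sinks

$$Q=(\xi+A,\ \eta,\ 2h-h'),\qquad Q'=(\xi+A',\ \eta,\ 2h-h').$$

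The successors of $v$ are $Q$ and a new vertex $v'$, and those of $v'$ are $Q'$ and $w$. In the box of $v'$ the first coordinate is fixed at $\xi$. Its other two ranges are wide enough to include those of $Q'$ and $B(w)$. We claim that this is a link with map

$$F(p)=\Big(\xi-A'+\frac{2A'}{A}(p_1-\xi),\ \ 2p_2-\eta\Big).$$

Note that $F(p)\le p$ on $R$.

For (L2), put $s=(p_1-\xi)/A\in(0,\frac12)$ and $t=\frac12-s$. Then

$$(p,h)=sQ+tQ'+\tfrac12(F(p),h').$$

The point $\big(tQ'+\frac12(F(p),h')\big)/(1-s)$ has first coordinate $\xi$, so it lies in $J_{n+1}(v')$. Hence $(p,h)\in J_{n+2}(v)\subseteq J_n(v)$.

For (L1), let $(p,h)\in K(v)$, and apply Lemma 2 at $v$ and at $v'$. We obtain overall weights $s,t,\mu\ge0$, with sum 1, on $Q$, on $Q'$ and on a point $(p',h')\in K(w)$. Since $p_2<\eta$, the weight cannot all be on the sinks, so $\mu>0$. The height gives $h\ge(1-\mu)(2h-h')+\mu h'$, that is, $\mu\le\frac12$. The second coordinate gives

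$$p_2'-\eta\le(p_2-\eta)/\mu\le2(p_2-\eta).$$

The first coordinate gives $p_1-\xi\ge sA$ at $v$, and $0\ge tA'+\mu(p_1'-\xi)$ at $v'$. Therefore $t\ge\frac12-(p_1-\xi)/A$, and

$$p_1'-\xi\le-tA'/\mu\le-2tA'\le-A'+\frac{2A'}A(p_1-\xi).$$

So $p'\le F(p)$.

**Descending link ($h>h'$).** Choose $q\in\mathbb R^2$ with $q\le p$ for all $p\in R$. The successors of $v$ are $w$ and the sink $Q=(q,2h-h')$. The map is $F(p)=2p-q$.

Property (L2) follows from $(p,h)=\frac12Q+\frac12(F(p),h')$. For (L1), suppose $(p,h)\ge(1-\mu)Q+\mu(p',h')$. The height forces $\mu\ge\frac12$, so $p'-q\le(p-q)/\mu\le2(p-q)$.

**General link.** Let $F$ have slopes $\lambda_1,\lambda_2$, and choose $h^*>\max\{h,h'\}$. First ascend from $h$ to $h^*$, with $2A'/A=\lambda_1/4$. Then ascend to $h^*+1$, with the two planar coordinates exchanged and with $2A'/A=\lambda_2/4$. The composite map $G$ has slopes $\lambda_1/2$ and $\lambda_2/2$.

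Taking $\eta$ large in the first step makes the second coordinate of $G$ as small as we like, since the second step does not increase it. Taking $\eta$ large in the second step does the same for the first coordinate. So we may assume that $G\le F$ on $R$. Then $q=2G-F$ is constant, and $q\le G(p)$ for all $p\in R$. Descending to $h'$ with this $q$ gives the map $2G-q=F$. ∎

### Proof of Lemma 4

**Part 1: if $K(v_0)\ne\emptyset$, the machine does not halt.** For $x>0$ let

$$\varphi_x(p)=p_2+2xp_1+x^2.$$

This function is affine and increasing in $p$, and

$$\varphi_x(\gamma(x'))=(x-x')^2,\qquad \varphi_x(p)=\lambda^{-2}\varphi_{\lambda x}(T_\lambda p).$$

For a flat vertex $v$ at height 0, let $M_v(x)$ be the minimum of $\varphi_x(p)$ over $(p,0)\in K(v)$, or $+\infty$ if $K(v)$ is empty. By Lemma 2, the value of $M$ at a node is at least its minimum over the options of that node.

For a checker $C=C_S$, property (L1) gives

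$$M_C(x)\ge\min\Big\{(x-1)^2,\ \min_{\lambda\in S}\lambda^{-2}M_C(\lambda x)\Big\}.\tag{4}$$

The rectangle of $C$ gives $M_C(x)\ge x^2-2x\ge-1$. If $\theta=\inf_xM_C(x)$ were negative, (4) would give $\theta\ge\theta/4$, which is false. So $M_C\ge0$.

If $M_C(x)=0$, then $x\le2$, and by (4) either $x=1$ or $M_C(\lambda x)=0$ for some $\lambda\in S$. The second alternative can repeat only finitely often. Hence

$$M_{C_S}(x)=0\ \Longrightarrow\ x\in E_S.\tag{5}$$

Now consider a split $o=(\kappa,C_S;\lambda,X')$ with $K(o)\neq\emptyset$, and a point of $K(o)$ at which $M_o(x)$ is attained. This point dominates a combination with weight $t$ at height $-1$ and weight $1-t$ at height 9. Thus $\frac9{10}\le t\le1$, and (L1) gives

$$M_o(x)\ge t\kappa^{-2}M_{C_S}(\kappa x)+(1-t)\lambda^{-2}M_{X'}(\lambda x)+(10t-9).\tag{6}$$

The middle term is absent if $t=1$.

Let $\theta$ now be the infimum of $M_X(x)$ over all instructions $X$ and all $x>0$. The rectangle gives $M_X(x)\ge x^2-18x-9$, so $\theta\ge-90$. A halting instruction has $M_X(x)\ge1+x^2$. In (6) we have $(1-t)\lambda^{-2}\le\frac9{10}$, because $\lambda\ge\frac13$. So $\theta<0$ would imply $\theta\ge\frac9{10}\theta$, which is false. Hence $\theta\ge0$, and all terms in (6) are nonnegative.

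Suppose that $M_X(x)=0$ and that $x$ encodes the counters. Then $X$ is not a halting instruction, and for one of its options all terms in (6) vanish. For this option $t=\frac9{10}$, so $M_{C_S}(\kappa x)=0$ and $M_{X'}(\lambda x)=0$. By (5), $\kappa x\in E_S$. So $(X',\lambda x)$ is the next configuration of the machine, and $M$ vanishes there too.

Finally, if $K(v_0)\ne\emptyset$, then $K(X_0)$ contains a point $(p,0)$ with $p\le\gamma(1)$. Thus $M_{X_0}(1)=0$. By induction $M$ vanishes at every configuration of the run, and the machine never halts.

**Part 2: if the machine does not halt, then $J_n(v_0)\ne\emptyset$ for all $n$.** Define the *value* of an option, given points in the rectangles of its target nodes, as follows:

- for a sink, its planar point;
- for a checker option with map $T_\lambda$, the point $T_\lambda^{-1}p$, where $p$ is given at the checker;
- for a split, the point $\frac9{10}T_\kappa^{-1}p+\frac1{10}T_\lambda^{-1}p'$, where $p$ is given at $C_S$ and $p'$ at $X'$.

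The value lies in the rectangle of the option. For a split, this holds because its first coordinate is nonpositive and both coordinates have absolute value at most $\frac9{10}+\frac1{10}\cdot9\cdot9=9$. Also, the box of each option is contained in the box of its node.

Identify $p$ with $(p,0)$. By (L2), if the given points lie in the sets $J_n$ of the targets, then the value lies in $J_n$ of the option. (For a split, use the weights $\frac9{10}$ and $\frac1{10}$. The heights cancel, and so do the shifts $e$ and $-9e$.) Any convex combination of such values, with positive weight on every option of a node, lies in $J_{n+1}$ of that node. By induction, $J_n$ is nonempty at every node.

Let $\bar J_n$ denote the closure of $J_n$. Letting the weight of one option tend to 1, and using continuity, we obtain:

> (∗) The value of any option of a node $X$, at points from the sets $\bar J_n$ of its targets, lies in $\bar J_{n+1}(X)$.

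By (∗) and induction on $n$, we have $\gamma(x)\in\bar J_n(C_S)$ for all $x\in E_S$ and all $n$.

Let $(X_j,x_j)$, $j\ge0$, be the infinite run, with $x_0=1$. Fix $n$ and put $\delta_n=(1,1)$. Then $\gamma(x_n)-\delta_n\in J_0(X_n)$. Going backward along the run, apply (∗) to the option that the machine takes, with the point $\gamma(\kappa x_j)$ at its checker. This gives

$$\gamma(x_j)-\delta_j\in\bar J_{n-j}(X_j),\qquad\text{where }\delta_j=\tfrac1{10}T^{-1}_{x_{j+1}/x_j}\delta_{j+1}.$$

Both coordinates of $\delta_0$ are positive. So $J_n(X_0)$ itself contains a point $p\le\gamma(1)$. This point lies in the box of $v_0$, and hence in $J_{n+1}(v_0)$. ∎

### Proof of Lemma 5

Choose a rational $\omega$ with $1<\omega<\min\{\sigma,\alpha\}$. Recursions (1) and (2) commute with increasing affine changes of the individual coordinates. We may therefore assume that all boxes lie in $\Omega=[1,\omega]^3$. Let $I=(\omega/\sigma,1)$. If $b_i\in I$, then $[b_i,\sigma b_i]\supseteq[1,\omega]$.

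Replace each vertex $v$ by a path $v^1\to\dots\to v^6$, and each edge $v\to w$ by $v^6\to w^1$. The new start is $v_0'=v_0^1$. For $i=1,2,3$, let the $i$th bid be $b_i^+(v)/\sigma$ at $v^i$, and $b_i^-(v)$ at $v^{3+i}$. Choose all remaining bids to be rationals in $I$, so that all quotes are distinct. Each of the six boxes contains $B(v)$.

Each of these quotes is within a factor $\omega<\alpha$ of the closure of $I^3$. So we can subdivide the edges, using further distinct rational quotes from $I^3$, until all daily changes are within a factor $\alpha$. The boxes of the subdividing vertices contain $\Omega$. All bids lie in $[1/\sigma,\sigma]$.

A point of $J_n(v_0)$ comes with positive transition probabilities and a martingale valuation for $n$ steps. Use the same probabilities in the new graph, and change the valuation only upon leaving a vertex $v^6$. This shows that $J_n(v_0')\ne\emptyset$.

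For the other assertion, put $L(v)=K(v^3)\cap B(v)$. By Lemma 2, any $y^1\in K(v^1)$ begins a chain $y^1\ge y^2\ge\dots\ge y^6$ with $y^j\in K(v^j)$. For each $i$,

$$b_i^-(v)\le y_i^{3+i}\le y_i^3\le y_i^i\le b^+_i(v).$$

So every point of $K(v^1)$ dominates a point of $L(v)$. In turn, every point of $L(v)$ dominates a convex combination of points of the sets $K(w^1)$ with $v\to w$. Hence $L$ is self-supporting in the original system. If $K(v_0')\ne\emptyset$, it follows that $\emptyset\ne L(v_0)\subseteq K(v_0)$. ∎

### Proof of Theorem 3

Take the box system of §4.2, moved into $\Omega$ as above, and let $y^*$ be the upper corner of $B(v_0)$. Form a system with a vertex $(v,a)$, of box $aB(v)$, for each $v$ and each positive rational vector $a$. Copy the edges for each $a$, but replace the loop at each sink $Q$ by the edge

$$(Q,a)\to(v_0,\ aQ/y^*).$$

Write $\tilde K$ for the limit sets of this system. Replace each $(v,a)$ by six quotes, namely $a$ times the six quotes of $v$ in the proof of Lemma 5. The ratios along the edges do not depend on $a$, so the result describes a ratio adversary.

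Suppose the machine does not halt. By Lemmas 2 and 4, $K(v_0)\neq\emptyset$, and hence $y^*\in K(v_0)$. Assign the set $aK(v)$ to each of the six vertices of $(v,a)$. This family is self-supporting, since at a restart the point $aQ$ equals $(aQ/y^*)y^*$. By Lemmas 1 and 2, $R_n=1$ for all $n$.

Suppose the machine halts. By scaling, $\tilde K(v,a)=a\tilde K(v,\mathbf 1)$. The family $\tilde K(\cdot,\mathbf 1)$ is self-supporting in the original system, because the condition at a sink is automatic. So $\tilde K(v_0,a)=\emptyset$ for all $a$. Therefore $\tilde K$ is empty at every former sink. It is then also empty at the first vertex of every ascending link, since without the sinks the height cannot increase.

Every infinite walk meets a former sink or the first vertex of an ascending link. But a vertex with a nonempty set always has a successor with a nonempty set. So $\tilde K$ is empty everywhere. By the last paragraph of the proof of Lemma 5, the limit set of the adversary is empty at the first vertex of every six-vertex path, and hence at all vertices.

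Up to scaling there are finitely many vertices. By Lemmas 1 and 2, there are $N$ and $\varepsilon>0$ such that, from any vertex, the player can multiply his dollars by at least $1+\varepsilon$ in $N$ days. Repeating this gives $R_n\ge(1+\varepsilon)^{\lfloor n/N\rfloor}$. ∎

### Proof of Theorem 4

In state $(i,j)$, with $i$ rises and $j$ falls remaining, the bid is $x=\alpha^{j-i}$. Assume first that $\sigma<\alpha$.

**The strategy.** We look for holdings $(D,Y)$, with the stated boundary values, such that every transition is self-financing at the new bid after a rise and at the new ask after a fall. Transitions along the boundary already have this property. For $i,j\ge1$, use the subscripts $0,1,2,3$ for the states $(i,j)$, $(i-1,j)$, $(i,j-1)$, $(i-1,j-1)$. The requirements are

$$D_0-D_1=-\alpha x\,(Y_0-Y_1),\qquad D_0-D_2=-\frac{\sigma x}{\alpha}(Y_0-Y_2).$$

Since $\sigma\ne\alpha^2$, they determine $(D_0,Y_0)$ inductively. The requirements at states 1 and 2 include

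$$D_1-D_3=-\sigma x\,(Y_1-Y_3),\qquad D_2-D_3=-x\,(Y_2-Y_3).$$

Eliminating $Y$, and then $D$, from these four equations gives

$$\begin{aligned}(\alpha^2-\sigma)D_0&=(\alpha-\sigma)D_1+\alpha(\alpha-\sigma)D_2+\alpha(\sigma-1)D_3,\\(\alpha^2-\sigma)Y_0&=\alpha(\alpha-\sigma)Y_1+(\alpha-\sigma)Y_2+\alpha(\sigma-1)Y_3.\end{aligned}$$

These are the recurrences (3).

Consider a walk from $(i,j)$ with steps $(-1,0)$, $(0,-1)$ and $(-1,-1)$. With step probabilities $p,q,r$, the number $D(i,j)$ is the probability that the first coordinate reaches 0 no later than the second. With step probabilities $q,p,r$, the number $Y(i,j)$ is the probability that the second reaches 0 strictly before the first. So $D,Y\ge0$, and $Y$ is nondecreasing in $i$ and nonincreasing in $j$.

The strategy therefore sells after a rise and buys after a fall, and the prices used above are the true ones. It turns $D+\sigma xY$ dollars, evaluated at $(m,n-m)$, into exactly one dollar.

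**Optimality.** Suppose that holdings $(D',Y')$ in state $(i,j)$ guarantee a final dollar. We claim that

$$D'+yY'\ge D(i,j)+yY(i,j)\qquad\text{for all }y\in[x,\sigma x].\tag{7}$$

Trading does not increase the left side, so it suffices to consider the holdings after that day's trade.

If $i=0$, the bid only falls. The return is at most $D'+xY'$, which gives (7).

If $j=0<i$, value the holdings in yen at the price $\min\{\text{ask},1\}$. This price stays between bid and ask, and it rises from $\sigma x$ to 1. So the return is at most $Y'+D'/(\sigma x)$, which gives (7).

If $i,j\ge1$, apply the induction hypothesis after a rise and after a fall. Together with the self-financing equations, this gives the inequality in (7) for $y=\alpha x$ and for $y=\sigma x/\alpha$. The interval $[x,\sigma x]$ lies between these two values, so (7) follows by linearity.

Taking $Y'=0$ and $y=\sigma x$ in the initial state proves optimality.

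**The case $\sigma\ge\alpha$.** The adversary begins with $\min\{m,n-m\}$ pairs, each a rise followed by a fall. The initial ask stays between bid and ask during this period, so the player's holdings, valued at that price, remain worth at most one dollar. The rest of the sequence is monotone. The valuations used in the two boundary cases (or the constant valuation, if the bid rises but never passes the initial ask) bound the return by $H(m,n)$. Buy-and-hold attains this bound. ∎

### Proof of Lemma 6

We have $(p+r)/(q+r)=\sigma/\alpha$. Apply the law of large numbers to the two walks above. It gives $D(m,n-m)\to1$ if $c<\beta$, and $Y(m,n-m)\to1$ if $c>1-\beta$. Together with Theorem 4 and $R\ge H$, this proves the first assertion.

For $\xi\in[1,\alpha]$, define $\eta$ by $p\xi+q\eta+r\xi\eta=1$. As $\xi$ increases from 1 to $\alpha$, the number $\eta$ decreases from 1 to $1/\alpha$. Induction in (3) gives

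$$D(i,j)\le\xi^{-i}\eta^{-j},\qquad Y(i,j)\le(\xi/\alpha)^{-i}(\alpha\eta)^{-j}.$$

By Theorem 4,

$$R(m,n)\ge\frac{\xi^m\eta^{n-m}}{1+\sigma}.\tag{8}$$

The function $c\ln\xi+(1-c)\ln\eta$ has the values $0$ and $(2c-1)\ln\alpha$ at the two endpoints. Its derivatives there, with respect to $\ln\xi$, are $c-(1-c)\sigma/\alpha$ and $c-(1-c)\alpha/\sigma$. For $\beta<c<1-\beta$ the first is positive and the second is negative. So its maximum exceeds both endpoint values, and the second assertion follows.

For the third assertion, take $\xi=g\sqrt\alpha$ and $\eta=g/\sqrt\alpha$. Substitution shows that $p\xi+q\eta+r\xi\eta=1$ and $\xi\in[1,\alpha]$. Also $g>1$, because $(\sqrt\alpha-1)(\sqrt\alpha-\sqrt\sigma)>0$. Now (8) gives the lower bound.

For the upper bound, give the steps of the walk the new probabilities $\tilde p,\tilde p,\tilde r$, where $\tilde p=p\xi=q\eta$ and $\tilde r=r\xi\eta$. Let $s=\lfloor m\tilde p/(\tilde p+\tilde r)\rfloor$. Consider the paths from $(m,m)$ that have $s$ steps of each of the first two kinds and $m-s$ diagonal steps, and whose last step is $(0,-1)$. These counts are within $O(1)$ of their means in $m+s$ trials. By Stirling's formula, the paths have total new probability $\Omega(1/n)$.

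Each such path ends at $(0,0)$, so its probability under $p,q,r$ is $g^{-n}$ times its new probability. On each of them the first coordinate reaches 0 first. Hence $D(m,m)=\Omega(g^{-n}/n)$, and $R(m,n)=O(ng^n)$. ∎
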